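\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rn}{\mathbb{R}^n}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Reg}{Reg}

\title{\bf The Optimal Dependence on Proximal Errors in Time-varying\\ Convex Optimization with $K$ Proximal Calls per Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the tracking of minimizers of a time-varying composite convex function when proximal subproblems can be solved only to a tolerance $\delta$ in objective value. For $\mu$-strongly convex costs with condition number $\kappa$, this tolerance adds a term of order $\sqrt{\kappa\delta/\mu}$ to the tracking error of the inexact online proximal-gradient method. We show that $K\le\lceil\ln\kappa\rceil$ proximal calls per step, all with the same tolerance, replace $\kappa$ by $K\kappa^{1/K}$. For larger $K$, the factor is of order $1+\ln\kappa/\ln(\mathrm{e}K/\lceil\ln\kappa\rceil)$. The method uses one gradient per step, and the terms due to drift and gradient errors are unchanged. A lower bound for all deterministic methods shows that the new term is optimal among dimension-free guarantees, up to an absolute constant, for every $K$ and $\kappa$. For the dynamic regret of convex costs on bounded sets, the sum of the proximal precisions $\epsilon_i$ is replaced by the sum of $\epsilon_i^{2K/(K+1)}$, and this exponent is also optimal.
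\end{abstract}

\section{Introduction and Problem Formulation}
\label{sec:intro}

Proximal-gradient methods handle a nonsmooth regularizer or a constraint by solving an auxiliary problem at each iteration~\cite{beck}. In online applications the cost changes while the method runs, and the auxiliary problem is often solved with an error that does not vanish over time. This paper determines how much such errors must degrade the performance of an online method.

Consider the sequence of problems\footnote{\emph{Notation}: $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ are the Euclidean norm and inner product. For a convex function $h$, $\dom h$ is its domain, $\partial h$ its subdifferential, and $h^*(v):=\sup_x\{\ip{v}{x}-h(x)\}$ its conjugate. The point $\prox_{\lambda h}(c)$ is the minimizer of $h(x)+\norm{x-c}^2/(2\lambda)$. Euler's number is $\mathrm{e}$.}
\begin{equation}
\label{eq:problem}
\min_{x\in\Rn} f_k(x):=g_k(x)+h_k(x),\qquad k=0,1,2,\dots,
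\end{equation}
where $g_k$ is convex and $L$-smooth, and $h_k$ is closed, proper and convex. Let $x_k^*$ be a minimizer of $f_k$. Ajalloeian, Simonetto and Dall'Anese~\cite{asd} analyzed the iteration
\begin{equation}
\label{eq:old}
x_k\approx\prox_{\alpha h_k}\big(x_{k-1}-\alpha\tilde\nabla g_k(x_{k-1})\big),
\end{equation}
where $\tilde\nabla g_k$ is an estimate of the gradient and the proximal objective is minimized to within $\delta=\epsilon^2/(2\alpha)$. Suppose that $g_k$ is $\mu$-strongly convex, that the minimizer moves by at most $\sigma$ per step, and that the gradient errors are at most $\gamma$. With $\rho:=\max\{|1-\alpha\mu|,|1-\alpha L|\}<1$, their Theorem~2 reads
\begin{equation}
\label{eq:oldbound}
\limsup_{k\to\infty}\norm{x_k-x_k^*}\le\frac{\alpha\gamma+\rho\sigma}{1-\rho}+\frac{\epsilon}{1-\rho}.
\end{equation}
For a given $\delta$ and any step size, the last term is at least $\sqrt{\kappa\delta/\mu}$, where $\kappa:=L/\mu$. By comparison, a point that minimizes $f_k$ itself to within $\delta$ lies within $\sqrt{2\delta/\mu}$ of $x_k^*$. The iteration thus amplifies the tolerance by a factor of order $\kappa$. This amplification does occur, and repeating~\eqref{eq:old} several times per step does not reduce it (see Section~\ref{sec:example}). It matters most when $\delta$ cannot be lowered at will, as in the following cases.

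\smallskip
\noindent\emph{Example 1: Solvers of limited accuracy.} The proximal problem is passed to a routine that returns a feasible point with a guaranteed objective accuracy, but no dual certificate.

\smallskip
\noindent\emph{Example 2: Surrogate regularizers.} Only the proximal operator of a convex surrogate $\tilde h_k$ is available, with $h_k\le\tilde h_k\le h_k+\delta$. Its output solves the proximal problem of $h_k$ to within $\delta$, whatever the proximal parameter.

\smallskip
For a fixed cost, errors in the proximal objective were studied in~\cite{schmidt,salzo}. It is known that they are more harmful than errors certified by a duality gap or an approximate subgradient~\cite{solodov,villa,rasch}; the various criteria are surveyed in~\cite{barre}. Lower bounds for a different relaxation, the weak proximal oracle, appear in~\cite{garber}. For time-varying costs, gradient errors were treated in~\cite{dixit,syed}, the drift term in~\cite{madden}, distributed implementations in~\cite{bastianello}, and acceleration in~\cite{kamijima}. The closest improvement of~\cite{asd} is due to Choi, Lee and Yun~\cite{choi}. For Lipschitz regularizers and proximal errors measured in distance, they removed a term linear in the horizon from the convex regret bound of~\cite{asd}, and they allowed unbounded domains. Their bounds are linear in $\sum_i\epsilon_i$ on bounded domains and quadratic in it otherwise. We are not aware of an earlier result that lowers the order of the last term of~\eqref{eq:oldbound}, or that bounds it from below for all methods. The contributions are the following.

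\smallskip
\noindent$\bullet$ With one gradient and $K$ proximal calls of tolerance $\delta$ per step, the last term of~\eqref{eq:oldbound} is replaced by $7\sqrt{A_K(\kappa)\delta/\mu}$ (Theorem~\ref{thm:upper}), where
\begin{equation}
\label{eq:A}
A_K(\kappa):=\begin{cases}K\kappa^{1/K},&K\le\ell,\\[2pt]
\big\lceil \ell/\ln(\mathrm{e}K/\ell)\big\rceil,&K>\ell,\end{cases}
\qquad \ell:=\lceil\ln\kappa\rceil .
\end{equation}
A second call already lowers the amplification from order $\kappa$ to order $\sqrt\kappa$, and $\ell$ calls make it logarithmic.

\smallskip
\noindent$\bullet$ No deterministic method with this budget has a better dimension-free guarantee, up to an absolute constant, for any $K$ and $\kappa$ (Theorem~\ref{thm:lower}). In particular, a bounded amplification requires a number of calls that grows as a power of $\kappa$.

\smallskip
\noindent$\bullet$ The proximal terms in the dynamic regret are improved for strongly convex costs, for convex costs on bounded sets, and for convex costs on unbounded sets (Theorems~\ref{thm:regsc} and~\ref{thm:regc}). Matching lower bounds are given in the first two cases.

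\smallskip
Several ingredients are borrowed. The additional calls run a proximal-point method on the dual of the proximal problem, with geometrically increasing penalties. This schedule and its telescoping analysis are those of the proxBoost procedure of Davis, Drusvyatskiy, Xiao and Zhang~\cite{davis}, which was designed for high-probability stochastic optimization. Updating the state with a dual vector is the extragradient idea of Solodov and Svaiter~\cite{solodov}, and the control of errors within one stage is in the spirit of~\cite{devolder}. The lower bound uses the resisting oracle and the max-affine chains of Nemirovski and Yudin~\cite{ny}; see~\cite{woodworth} for lower bounds with exact proximal oracles. Its new element is a superposition of chains at about $\ln\kappa$ scales, arranged so that an inexact call makes substantial progress only on a limited range of scales.

\section{Online Inexact Algorithm}
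\label{sec:algorithm}

We first specify the two sources of error, and then state the method.

\smallskip
\noindent\emph{Gradient error.} At time $k$, a query at $x$ returns $\tilde\nabla g_k(x)=\nabla g_k(x)+e_k$.

\smallskip
\noindent\emph{Error in the proximal step.} We write $z\approx_\delta\prox_{\lambda h}(c)$ if
\begin{equation}
\label{eq:oracle}
h(z)+\frac{\norm{z-c}^2}{2\lambda}\le\min_x\Big\{h(x)+\frac{\norm{x-c}^2}{2\lambda}\Big\}+\delta .
\end{equation}
A \emph{proximal call} at time $k$ submits a center $c\in\Rn$ and a parameter $\lambda>0$, and receives an arbitrary point $z\approx_{\delta_k}\prox_{\lambda h_k}(c)$, where $\delta_k>0$. This is the criterion used in~\cite{asd,schmidt,salzo}; in the terminology of~\cite{asd}, the call has precision $\sqrt{2\lambda\delta_k}$. To compare results, set
\[
\epsilon_k:=\sqrt{2\alpha\delta_k},
\]
where $\alpha$ is the step size. All the calls below have $\lambda\ge\alpha$. Hence none of them has to be more accurate than the single call in~\eqref{eq:old}, either in objective value or in the precision of~\cite{asd}.

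The method maintains a state $u_k$ and produces a decision $x_k\in\dom h_k$.

\medskip
\hrule\smallskip
\noindent\textbf{Online inexact proximal-gradient algorithm with dual refinement}
\smallskip\hrule\smallskip
\noindent Choose $u_0=x_0$, $\alpha>0$, integers $J\ge0$ and $N\ge1$, and $q\ge1$. For $k=1,2,\dots$:

\smallskip
\noindent\textbf{[S1]} Compute $y_k=u_{k-1}-\alpha\tilde\nabla g_k(u_{k-1})$.

\smallskip
\noindent\textbf{[S2]} Obtain the decision $x_k\approx_{\delta_k}\prox_{\alpha h_k}(y_k)$, and set $v_0=(y_k-x_k)/\alpha$.

\smallskip
\noindent\textbf{[S3]} For each stage $j=1,\dots,J$, set $\lambda_j=\alpha q^j$ and $v^0=v_{j-1}$. For $i=1,\dots,N$, compute
\begin{equation}
\label{eq:refine}
c^i=y_k+(\lambda_j-\alpha)v^{i-1},\qquad z^i\approx_{\delta_k}\prox_{\lambda_jh_k}(c^i),\qquad v^i=(c^i-z^i)/\lambda_j .
\end{equation}
End the stage with $v_j=\frac1N\sum_{i=1}^Nv^i$.

\smallskip
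\noindent\textbf{[S4]} Set $u_k=y_k-\alpha v_J$.
\smallskip\hrule
\medskip

Each step uses one gradient and $1+JN$ proximal calls. Neither function values nor the conjugate of $h_k$ are needed. If $J=0$, then $u_k=x_k$ and the method is~\eqref{eq:old}. The decision is available after the first call, so the refinement does not delay it. Throughout, cost is measured in calls; the running time of a particular solver may depend on $\lambda$.

The parameters enter the analysis only through
\begin{equation}
\label{eq:thetaG}
\theta:=q^{-J/2},\qquad G:=J(1+q/N).
\end{equation}
For an integer $K\ge1$ and a number $\kappa>1$, with $\ell=\lceil\ln\kappa\rceil$, we say that the method is \emph{tuned for $(K,\kappa)$} if
\begin{equation}
\label{eq:tuning}
(J,N,q)=\begin{cases}\big(K-1,\ 1,\ \kappa^{1/K}\big),&K\le\ell,\\[2pt]
\big(A_K(\kappa),\ \lfloor (K-1)/\ell\rfloor,\ \mathrm{e}K/\ell\big),&K>\ell.\end{cases}
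\end{equation}
This choice guarantees that
\begin{equation}
\label{eq:tuned}
1+JN\le K,\qquad G\le7A_K(\kappa),\qquad\kappa\theta^2\le A_K(\kappa).
\end{equation}
Indeed, in the first case $G\le2Kq$ and $\kappa\theta^2=q$. In the second case $J\le\ell$, and $K\le(N+1)\ell$ gives $q\le2\mathrm{e}N$; moreover $q^J\ge\mathrm{e}^\ell\ge\kappa$.

\section{Performance Analysis}
\label{sec:performance}

Performance is measured by the tracking error $\norm{x_k-x_k^*}$ and by the dynamic regret
\[
\Reg_k:=\sum_{i=1}^k\big(f_i(x_i)-f_i(x_i^*)\big).
\]
The following assumptions hold for every $k$.

\begin{assumption}
\label{as:g}
The function $g_k:\Rn\to\mathbb{R}$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0\le\mu<L$. The value $\mu=0$ stands for convexity.
\end{assumption}

\begin{assumption}
\label{as:h}
The function $h_k:\Rn\to\mathbb{R}\cup\{+\infty\}$ is closed, proper and convex, and $f_k$ has a minimizer $x_k^*$.
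\end{assumption}

Let $d_0:=\norm{x_0-x_0^*}$ and $\sigma_k:=\norm{x_k^*-x_{k-1}^*}$. The path length and the cumulative errors are
\[
\Sigma_k:=\sum_{i=1}^k\sigma_i,\qquad E_k:=\sum_{i=1}^k\norm{e_i},\qquad P_k:=\sum_{i=1}^k\epsilon_i,
\]
and $\bar\Sigma_k$, $\bar E_k$, $\bar P_k$ are the corresponding sums of squares. Finally, let $\Phi_k(x):=h_k(x)+\norm{x-y_k}^2/(2\alpha)$.

All the upper bounds rest on the next lemma. It shows that the state is within $\theta\epsilon_k$ of a point that satisfies the defining inequality of the exact proximal point, up to an error of \emph{second} order in $\epsilon_k$.

\begin{lemma}
\label{lem:refine}
Under Assumption~\ref{as:h}, for each $k\ge1$ there is a point $\hat u_k$ such that $\norm{u_k-\hat u_k}\le\theta\epsilon_k$ and
\begin{equation}
\label{eq:key}
\norm{x-\hat u_k}^2\le2\alpha\big(\Phi_k(x)-\min\Phi_k\big)+G\epsilon_k^2\qquad\text{for all }x\in\Rn .
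\end{equation}
\end{lemma}
\emph{Proof.} See Appendix~\ref{app:refine}.

\medskip
We begin with strongly convex costs and arbitrary parameters.

\begin{theorem}
\label{thm:general}
Let Assumptions~\ref{as:g}--\ref{as:h} hold with $\mu>0$. Let $0<\alpha<2/L$ and $\rho:=\max\{|1-\alpha\mu|,|1-\alpha L|\}$. Then, for all $k\ge1$,
\begin{align}
\norm{x_k-x_k^*}&\le\rho^kd_0+\sum_{i=1}^k\rho^{k-i}\big(\rho\sigma_i+\alpha\norm{e_i}+\theta\epsilon_i\big)
+\Big(G\sum_{i=1}^k\rho^{2(k-i)}\epsilon_i^2\Big)^{1/2}+(1-\theta)\epsilon_k,\label{eq:pointwise}\\
\sum_{i=1}^k\norm{x_i-x_i^*}&\le\frac{\rho d_0+\rho\Sigma_k+\alpha E_k+\theta P_k}{1-\rho}
+\Big(\frac{Gk\bar P_k}{1-\rho^2}\Big)^{1/2}+(1-\theta)P_k.\label{eq:cumulative}
\end{align}
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:general}.

\medskip
For $J=0$ one has $\theta=1$ and $G=0$, and~\eqref{eq:cumulative} is Theorem~1 of~\cite{asd}. For $J>0$, only a fraction $\theta$ of the proximal error accumulates linearly, at the price of a term that accumulates in squares. The tuning~\eqref{eq:tuning} balances the two.

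\begin{theorem}
\label{thm:upper}
Let Assumptions~\ref{as:g}--\ref{as:h} hold with $\mu>0$ and $\kappa=L/\mu$. Suppose that $\sigma_k\le\sigma$, $\norm{e_k}\le\gamma$ and $\delta_k\le\delta$ for all $k$. If $1/L\le\alpha\le2/(L+\mu)$ and the method is tuned for $(K,\kappa)$, then it makes at most $K$ proximal calls per step, and for all $k\ge1$
\begin{equation}
\label{eq:upper}
\norm{x_k-x_k^*}\le\rho^kd_0+\frac{\alpha\gamma+\rho\sigma}{1-\rho}+7\sqrt{\frac{A_K(\kappa)\,\delta}{\mu}} .
\end{equation}
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:upper}.

\medskip
The terms in $\sigma$ and $\gamma$ are exactly those of~\eqref{eq:oldbound}. In terms of $\epsilon=\sqrt{2\alpha\delta}$, the proximal term drops from order $\kappa\epsilon$ to order $\kappa^{3/4}\epsilon$ with two calls, $\kappa^{2/3}\epsilon$ with three, and $\sqrt{\kappa\ell}\,\epsilon$ with $\ell$ calls.

A gain is also possible with one call per step, provided that $h_k$ can still be queried during the following $K-1$ steps, as happens for a fixed regularizer. One performs an update at the times $1,K+1,2K+1,\dots$, spreads its calls over $K$ steps, and holds the decision in between. The subsampled problems have drift at most $K\sigma$, and holding the decision adds at most $(K-1)\sigma$. Theorem~\ref{thm:upper} then gives
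\[
\limsup_{k\to\infty}\norm{x_k-x_k^*}\le\frac{\alpha\gamma+K\sigma}{1-\rho}+7\sqrt{\frac{A_K(\kappa)\,\delta}{\mu}} .
\]

We next show that the last term of~\eqref{eq:upper} cannot be improved. A \emph{$K$-call method} is any deterministic procedure that, at each time $k$, queries the gradient of $g_k$ once, makes at most $K$ proximal calls to $h_k$, and outputs a point $x_k$. The order of the queries, their points and parameters, and the output may depend in any way on all previous answers. The method may know $L$, $\mu$, $\delta$ and the horizon.

\begin{theorem}
\label{thm:lower}
Let $L>\mu>0$, $\delta>0$, and let $K,T\ge1$ be integers. Put $\kappa=L/\mu$ and
\[
R:=2^{-10}\sqrt{A_K(\kappa)\,\delta/\mu},
\]
and let $n>6K\lceil\ln\kappa\rceil T$. For every $K$-call method on $\Rn$, there are functions satisfying Assumptions~\ref{as:g}--\ref{as:h} and proximal answers satisfying~\eqref{eq:oracle} with the following properties. The gradients are exact, all the $f_k$ have the same minimizer $x^*$ with $\norm{x^*}=R$, and
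\begin{equation}
\label{eq:lower}
\norm{x_k-x^*}\ge R,\qquad f_k(x_k)-f_k(x^*)\ge2^{-21}A_K(\kappa)\,\delta,\qquad k=1,\dots,T.
\end{equation}
Each $g_k$ is quadratic, and each $h_k$ is polyhedral with $\dom h_k\subseteq\{x:\norm{x}\le2^{20}\sqrt K R\}$.
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:lower}.

\medskip
The horizon $T$ is arbitrary, while the transient $\rho^kd_0$ in~\eqref{eq:upper} decays at a rate that does not depend on $n$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore show that the smallest dimension-free error floor due to proximal errors is
\[
\Theta\Big(\sqrt{A_K(\kappa)\,\delta/\mu}\Big),
\]
with absolute constants, which we have not optimized. Theorem~\ref{thm:lower} does not address randomized methods, or a fixed dimension with an unbounded horizon.

The same factor governs the dynamic regret.

\begin{theorem}
\label{thm:regsc}
Let Assumptions~\ref{as:g}--\ref{as:h} hold with $\mu>0$ and $\kappa=L/\mu$. If $\alpha=1/L$ and the method is tuned for $(K,\kappa)$, then
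\begin{equation}
\label{eq:regsc}
\Reg_k\le Ld_0^2+2\kappa L\bar\Sigma_k+\frac{2\bar E_k}{\mu}+20A_K(\kappa)\sum_{i=1}^k\delta_i .
\end{equation}
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:regsc}.

\medskip
Theorem~3 of~\cite{asd} gives $\mathcal O(1+\Sigma_k+P_k+E_k)$ when the subgradients of $f_k$ are bounded. The bound~\eqref{eq:regsc} needs no such hypothesis and involves only squared drifts and errors. By~\eqref{eq:lower}, the coefficient of $\sum_i\delta_i$ is optimal up to an absolute constant.

The last result concerns costs that are merely convex.

\begin{theorem}
\label{thm:regc}
Let Assumptions~\ref{as:g}--\ref{as:h} hold with $\mu=0$, and let $0<\alpha\le1/L$ and $K\ge1$.

\noindent(i) Suppose that each $\dom h_k$ has diameter at most $D$. At time $k$, use $J=K-1$, $N=1$ and $q=q_k:=\max\{1,(D/\epsilon_k)^{2/(K+1)}\}$. Then
\begin{equation}
\label{eq:regc}
\Reg_k\le\frac{d_0^2+D\Sigma_k+2\bar\Sigma_k}{\alpha}+DE_k+\frac{7K}{2\alpha}\sum_{i=1}^k\max\Big\{\epsilon_i^2,\ D^{\frac2{K+1}}\epsilon_i^{\frac{2K}{K+1}}\Big\}.
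\end{equation}

\noindent(ii) For arbitrary domains, if $T\ge2$ and the method is tuned for $(K,T)$, then
\begin{equation}
\label{eq:regu}
\Reg_T\le\frac1{2\alpha}\Big(d_0+\Sigma_T+2\alpha E_T+4\sqrt{A_K(T)\bar P_T}\Big)^2 .
\end{equation}

\noindent(iii) Fix $K$, $L$ and $D$, and let $\delta_k=\delta$ be sufficiently small. For every $T$, every sufficiently large $n$ and every $K$-call method, there is an instance with domains of diameter at most $D$, $x_0=0$, $d_0\le D$ and $\Sigma_T=E_T=0$ on which
\[
\Reg_T\ge2^{-32}\,TK\,(LD^2)^{\frac1{K+1}}\,\delta^{\frac K{K+1}} .
\]
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:regc}.

\medskip
For $K=1$, part~(i) has the linear dependence on $P_k$ found in~\cite{asd,choi}. Two calls replace $\epsilon_i$ by $\epsilon_i^{4/3}$, and the exponent tends to $2$ as $K$ grows. For $\alpha=1/L$, part~(iii) matches the last term of~\eqref{eq:regc} up to an absolute constant. On unbounded domains, the bound of~\cite{choi} contains $P_T^2$, which equals $T^2\epsilon^2$ for a constant precision. Under the error model~\eqref{eq:oracle}, part~(ii) replaces it by a term of order $KT^{1+1/K}\epsilon^2$ for $K\le\lceil\ln T\rceil$.

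\section{Illustrative Example}
\label{sec:example}

The effect of the refinement can be computed in closed form on a scalar problem. Let $g_k(x)=\mu x^2/2$, $h_k=0$, $e_k=0$ and $\alpha=1/L$, so that $\rho=1-1/\kappa$. Suppose that every call $(c,\lambda)$ returns $c+\sqrt{2\lambda\delta}$, which satisfies~\eqref{eq:oracle}. Then $x_k=\rho u_{k-1}+\epsilon$ and $u_k=\rho u_{k-1}+\theta\epsilon$, and hence
\[
\lim_{k\to\infty}|x_k-x_k^*|=\big(1+(\kappa-1)\theta\big)\epsilon .
\]
For $\theta=1$ this equals the last term of~\eqref{eq:oldbound}. Since the cost does not change, repeating~\eqref{eq:old} within each step leads to the same limit.

The table lists this limit for $\kappa=10^6$ and the tuning~\eqref{eq:tuning}. It also lists the asymptotic proximal term of~\eqref{eq:pointwise}, which is valid for all problems with this condition number. The entries are rounded values of the formulas, in units of $\epsilon$.

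\begin{center}
\begin{tabular}{lcccc}
\hline
Calls per step & $1$ & $2$ & $3$ & $6$\\
\hline
Limit in the example & $10^6$ & $3.2\cdot10^4$ & $1.0\cdot10^4$ & $3.2\cdot10^3$\\
Worst-case guarantee & $10^6$ & $5.4\cdot10^4$ & $2.0\cdot10^4$ & $8.4\cdot10^3$\\
\hline
\end{tabular}
\end{center}

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Auxiliary results}
\label{app:aux}

We use the following standard facts~\cite{beck,ryu}. For a closed proper convex $h$, one has $h(z)+h^*(w)\ge\ip zw$, with equality if and only if $w\in\partial h(z)$, or equivalently $z\in\partial h^*(w)$. The map $\prox_{\lambda h}$ is nonexpansive. Under Assumption~\ref{as:g}, the map $x\mapsto x-\alpha\nabla g_k(x)$ is Lipschitz with constant $\max\{|1-\alpha\mu|,|1-\alpha L|\}$.

Fix $h$, $c$ and $\lambda$, and define the primal and dual proximal objectives
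\[
\Phi(z):=h(z)+\frac{\norm{z-c}^2}{2\lambda},\qquad F(w):=h^*(w)-\ip cw+\frac\lambda2\norm w^2 .
\]
Expanding the square gives
\begin{equation}
\label{eq:gap}
\Phi(z)+F(w)=\big[h(z)+h^*(w)-\ip zw\big]+\frac{\norm{z-c+\lambda w}^2}{2\lambda}\ \ge0 .
\end{equation}
Let $\hat z:=\prox_{\lambda h}(c)$ and $\hat v:=(c-\hat z)/\lambda\in\partial h(\hat z)$. The right-hand side of~\eqref{eq:gap} vanishes at $(\hat z,\hat v)$, so $F(\hat v)=\min F=-\min\Phi$.

\begin{lemma}
\label{lem:dual}
(a) For all $z$ and $w$,
\[
\Phi(z)-\min\Phi\le h(z)+h^*(w)-\ip zw+\frac{\norm{z-c+\lambda w}^2}{2\lambda}.
\]
(b) If $z\approx_\delta\prox_{\lambda h}(c)$ and $v=(c-z)/\lambda$, then $\norm{v-\hat v}^2\le2\delta/\lambda$ and
\[
F(\hat v)+\frac\lambda2\norm{w-v}^2\le F(w)+\delta\qquad\text{for all }w .
\]
\end{lemma}
\emph{Proof.} Part (a) follows from~\eqref{eq:gap} and $F(w)\ge-\min\Phi$. For (b), identity~\eqref{eq:gap} at $(z,\hat v)$ gives
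\[
\big[h(z)+h^*(\hat v)-\ip z{\hat v}\big]+\frac\lambda2\norm{\hat v-v}^2\le\delta .
\]
The bracket is nonnegative, which proves the first claim. The same inequality yields
\[
h^*(w)\ge\ip zw-h(z)\ge h^*(\hat v)+\ip z{w-\hat v}+\frac\lambda2\norm{\hat v-v}^2-\delta .
\]
Substituting $z=c-\lambda v$, we obtain
\[
F(w)-F(\hat v)\ge-\lambda\ip v{w-\hat v}+\frac\lambda2\big(\norm w^2-\norm{\hat v}^2+\norm{\hat v-v}^2\big)-\delta=\frac\lambda2\norm{w-v}^2-\delta.\qquad\square
\]

\begin{lemma}
\label{lem:scalar}
Let $\rho\ge0$, and let nonnegative sequences satisfy $V_k\le\big((\rho V_{k-1}+c_k)^2+\eta_k^2\big)^{1/2}+c_k'$ for $k\ge1$. Then
\[
V_k\le\rho^kV_0+\sum_{i=1}^k\rho^{k-i}(c_i+c_i')+\Big(\sum_{i=1}^k\rho^{2(k-i)}\eta_i^2\Big)^{1/2}.
\]
\end{lemma}
\emph{Proof.} Use induction and the inequality $((a+b)^2+\eta^2)^{1/2}\le a+(b^2+\eta^2)^{1/2}$ for $a\ge0$, with $b$ equal to $\rho$ times the square root in the bound for $V_{k-1}$. \hfill$\square$

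\subsection{Proof of Lemma~\ref{lem:refine}}
\label{app:refine}

Fix $k$, and write $\delta=\delta_k$ and $\lambda_0=\alpha$. Let $\psi(w):=h_k^*(w)-\ip{y_k}w+\frac\alpha2\norm w^2$ be the dual objective of the call in [S2], so that $\min\psi=-\min\Phi_k$. We show by induction that, for $j=0,\dots,J$, there is a vector $\hat v_j$ with
\begin{equation}
\label{eq:induction}
\norm{v_j-\hat v_j}^2\le2\delta/\lambda_j,\qquad\psi(\hat v_j)\le\min\psi+j(1+q/N)\delta .
\end{equation}
For $j=0$, take the minimizer of $\psi$ and use Lemma~\ref{lem:dual}(b).

Let $j\ge1$. Up to an additive constant, the dual objective of the $i$th call in~\eqref{eq:refine} is $\psi(w)+\frac{\lambda_j-\alpha}2\norm{w-v^{i-1}}^2$. Let $\hat v^i$ be its minimizer. Since $0\le\lambda_j-\alpha\le\lambda_j$, Lemma~\ref{lem:dual}(b) gives $\norm{v^i-\hat v^i}^2\le2\delta/\lambda_j$ and
\[
\psi(\hat v^i)+\frac{\lambda_j}2\norm{w-v^i}^2\le\psi(w)+\frac{\lambda_j}2\norm{w-v^{i-1}}^2+\delta\qquad\text{for all }w .
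\]
Define $\hat v_j:=\frac1N\sum_i\hat v^i$. The first part of~\eqref{eq:induction} follows from the triangle inequality. For the second, take $w=\hat v_{j-1}$, average over $i$, and use the convexity of $\psi$:
\[
\psi(\hat v_j)\le\psi(\hat v_{j-1})+\frac{\lambda_j}{2N}\norm{\hat v_{j-1}-v_{j-1}}^2+\delta\le\psi(\hat v_{j-1})+(1+q/N)\delta .
\]

Now set $\hat u_k:=y_k-\alpha\hat v_J$. Then $\norm{u_k-\hat u_k}\le\alpha\sqrt{2\delta/\lambda_J}=\theta\epsilon_k$. By~\eqref{eq:gap} and~\eqref{eq:induction},
\[
\frac{\norm{x-\hat u_k}^2}{2\alpha}\le\Phi_k(x)+\psi(\hat v_J)\le\Phi_k(x)-\min\Phi_k+G\delta,
\]
which is~\eqref{eq:key}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:general}}
\label{app:general}

Let $d_k:=\norm{u_k-x_k^*}$ and $y_k^*:=x_k^*-\alpha\nabla g_k(x_k^*)$. The Lipschitz property of the gradient step gives
\begin{equation}
\label{eq:ystep}
\norm{y_k-y_k^*}\le\rho\norm{u_{k-1}-x_k^*}+\alpha\norm{e_k}\le\rho d_{k-1}+\rho\sigma_k+\alpha\norm{e_k}.
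\end{equation}
Apply Lemma~\ref{lem:dual}(a) with $z=x_k^*$ and $w=-\nabla g_k(x_k^*)\in\partial h_k(x_k^*)$. It gives $2\alpha(\Phi_k(x_k^*)-\min\Phi_k)\le\norm{y_k-y_k^*}^2$. Hence, by Lemma~\ref{lem:refine},
\begin{equation}
\label{eq:rec}
d_k\le\Big(\big(\rho d_{k-1}+\rho\sigma_k+\alpha\norm{e_k}\big)^2+G\epsilon_k^2\Big)^{1/2}+\theta\epsilon_k .
\end{equation}
By Lemma~\ref{lem:dual}(b), $\norm{x_k-\prox_{\alpha h_k}(y_k)}\le\epsilon_k$. Since $x_k^*=\prox_{\alpha h_k}(y_k^*)$, it follows that
\begin{equation}
\label{eq:decision}
\norm{x_k-x_k^*}\le\norm{y_k-y_k^*}+\epsilon_k .
\end{equation}
Bound $d_{k-1}$ by applying Lemma~\ref{lem:scalar} to~\eqref{eq:rec}, and insert the result in~\eqref{eq:ystep} and~\eqref{eq:decision}. This proves~\eqref{eq:pointwise}.

To obtain~\eqref{eq:cumulative}, sum~\eqref{eq:pointwise} over time. The squares of the square-root terms add up to at most $G\bar P_k/(1-\rho^2)$. By the Cauchy--Schwarz inequality, these terms add up to at most $(Gk\bar P_k/(1-\rho^2))^{1/2}$. The terms with powers of $\rho$ are bounded by geometric series. \hfill$\square$

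\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Write $A=A_K(\kappa)$ and $\epsilon=\sqrt{2\alpha\delta}$. For the stated step sizes, $1-\rho=\alpha\mu$ and $1/L\le\alpha\le1/\mu$. By~\eqref{eq:tuned}, the proximal terms in~\eqref{eq:pointwise} add up to at most
\[
\frac{\theta\epsilon}{\alpha\mu}+\epsilon\sqrt{\frac G{\alpha\mu}}+\epsilon
\le\big(\sqrt{\kappa\theta^2}+\sqrt G+1\big)\sqrt{\frac{2\delta}\mu}
\le(2+\sqrt7)\sqrt{\frac{2A\delta}\mu}\le7\sqrt{\frac{A\delta}\mu}.
\]
The other terms add up to at most $\rho^kd_0+(\rho\sigma+\alpha\gamma)/(1-\rho)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Write $A=A_K(\kappa)$, so that $\mu R^2=2^{-20}A\delta$. The functions are built from orthonormal vectors that are selected while the method runs. To \emph{select} a vector means to pick a unit vector orthogonal to all vectors selected before and to all query points, centers and outputs produced so far, including the pending query. Each answer will depend only on vectors already selected.

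In each step the method produces at most $K+2$ vectors, and we will select at most $2K\ell+1$. Since $n>6K\ell T$, all the selections are possible, and one more vector $\xi$ can be selected after time $T$. The common minimizer will be $x^*=R\xi$, and we set $f_0=f_1$. Each output is orthogonal to $\xi$, so $\norm{x_k-x^*}\ge R$. The second bound in~\eqref{eq:lower} follows from $\mu$-strong convexity. It remains to construct the functions and the answers, and to check that the answers are valid for the completed functions.

\medskip
\noindent\emph{Step 0: the case $A\le8$.} Let $g_k(x)=\frac\mu2\norm x^2$. Let $h_k(t\xi)=-\mu Rt$ for $0\le t\le R$, and $h_k=+\infty$ off this segment. The minimizer is $R\xi$. A gradient query at $x$ is answered by $\mu x$, and every proximal call by $0$. For a center $c\perp\xi$, the proximal objective at $t\xi$ is at least its value at $0$ minus $\mu R^2$. As $\mu R^2\le\delta$, the answers are valid.

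From now on, $A>8$. By~\eqref{eq:A}, this forces $\kappa\ge8$. Let $M:=\lfloor\log_4(\kappa/2)\rfloor\ge1$. Then
\begin{equation}
\label{eq:M}
2\cdot4^M\le\kappa<8\cdot4^M,\qquad M\le\ell\le5M .
\end{equation}

\medskip
\noindent\emph{Step 1: parameters.} We claim that there are an integer $b\ge0$ and a number $0<H\le A\delta$ such that
\begin{equation}
\label{eq:params}
bH\le\frac\delta2,\qquad H(M-K\beta)\ge4\mu R^2=2^{-18}A\delta,\qquad\text{where }\ \beta:=\sum_{i\ge0}\min\Big\{1,\,2^{2-b-i}\sqrt{H/\delta}\Big\}.
\end{equation}

Suppose first that $M\ge3K$, so that $A=K\kappa^{1/K}$. Put $t=\lfloor M/K\rfloor\ge3$, $b=0$ and $H=4^{t-5}\delta$. Then $\beta=t-1$, and so $M-K\beta\ge K$. By~\eqref{eq:M}, $2^{-15}\kappa^{1/K}\delta\le H\le\kappa^{1/K}\delta$, and the claim follows.

Suppose now that $M<3K$. Put $b=\lceil\log_2(16K/M)\rceil\ge3$ and $H=\delta/(2b)$. Then $\beta\le2^{3-b}\le M/(2K)$, and so $H(M-K\beta)\ge M\delta/(4b)$. There are two subcases.
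\begin{itemize}
\item If $K\le\ell$, then $K\le5M$ and $b\le7$. Also $\kappa^{1/K}\le8\cdot4^3$, so $A\le2560M$. Hence $M/(4b)\ge2^{-17}A$.
\item If $K>\ell$, then $b\le1+\log_2(80K/\ell)\le8\ln(\mathrm eK/\ell)$. Hence
\[
\frac M{4b}\ge\frac{\ell}{160\ln(\mathrm eK/\ell)}\ge\frac{A-1}{160}\ge\frac A{320}.
\]
\end{itemize}
This proves~\eqref{eq:params}.

\medskip
\noindent\emph{Step 2: the functions at time $k$.} Let $W:=2K$ and $r_j:=2^j\mu R$ for $j=1,\dots,M$. Besides $\xi$, the functions at time $k$ involve a number $\Gamma$ and orthonormal vectors $\zeta$ and $a_{j,l}$, for $1\le j\le M$ and $1\le l\le W$. These are chosen anew at each time, and we omit the index $k$. For $0\le m\le W$, define
\begin{equation}
\label{eq:chain}
\varphi_j^m(v):=H\max\Big\{0,\ \max_{1\le l\le m}\Big[1-\frac{l-1}W+\frac{\sqrt W}{r_j}\ip{a_{j,l}}v\Big]\Big\},
\end{equation}
with $\varphi_j^0=0$, and write $\varphi_j:=\varphi_j^W$. Let
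\begin{equation}
\label{eq:Psi}
\Psi(v):=\max\Big\{\sum_{j=1}^M\varphi_j(v),\ \ R\big(\Gamma+\ip\zeta v\big),\ \ R\big(2\mu R+\ip\xi v\big)\Big\}.
\end{equation}
With $w_j:=r_jW^{-1/2}\sum_{l=1}^Wa_{j,l}$ and $p:=\mu R\xi+\sum_jw_j$, set
\[
h_k:=\Psi^*,\qquad g_k(x):=\frac\mu2\norm x^2+\frac{\ip px^2}{2\mu R^2}+\Gamma\ip\zeta x .
\]
The function $g_k$ is $\mu$-strongly convex. The largest eigenvalue of its Hessian is
\[
\mu+\frac{\norm p^2}{\mu R^2}=\mu\Big(2+\sum_{j=1}^M4^j\Big)\le2\cdot4^M\mu\le L .
\]
The function $\Psi$ is a maximum of finitely many affine functions. Thus $h_k$ is closed, proper and polyhedral, $h_k^*=\Psi$, and $\dom h_k$ is the convex hull of the slopes of these affine functions. Each slope has norm at most
\[
\max\Big\{R,\ H\Big(W\sum_jr_j^{-2}\Big)^{1/2}\Big\}\le\max\Big\{R,\ \frac{\sqrt KH}{\mu R}\Big\}\le2^{20}\sqrt KR .
\]
Let $v^*:=-\nabla g_k(R\xi)=-2\mu R\xi-\sum_jw_j-\Gamma\zeta$. All three entries of the maximum in~\eqref{eq:Psi} vanish at $v^*$. In particular the third is active, so $R\xi\in\partial\Psi(v^*)$, that is, $v^*\in\partial h_k(R\xi)$. Hence $R\xi$ minimizes $f_k$.

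\medskip
\noindent\emph{Step 3: answers up to the gradient query.} Select $\zeta$ at the start of time $k$. Answer $R\zeta$ to every proximal call $(c,\lambda)$ that precedes the gradient query. The vectors $\xi$ and $a_{j,l}$ are selected later, so they are orthogonal to $v=(c-R\zeta)/\lambda$. At this point $v$, the first and third entries in~\eqref{eq:Psi} equal $MH$ and $2\mu R^2$.

When the gradient query arrives, fix $\Gamma$ so large that the second entry is the largest at each of these finitely many points $v$. Then $v\in\partial h_k(R\zeta)$, so these answers are exact. The gradient query point $x$ is orthogonal to $p$, and we return the exact gradient $\mu x+\Gamma\zeta$.

\medskip
\noindent\emph{Step 4: answers after the gradient query.} Keep counters $m_1,\dots,m_M$, initially zero. The vectors $a_{j,l}$ selected so far are those with $l\le m_j$. Given a call $(c,\lambda)$, let $s:=\sqrt{\delta/(2\lambda)}$. Call the index $j$
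\[
\text{\emph{small} if }r_j\le s,\qquad\text{\emph{medium} if }s<r_j\le2^bs,\qquad\text{\emph{large} if }r_j>2^bs .
\]
At most $b$ indices are medium. For each large $j$, put $\tau_j:=\sqrt{2H/\lambda}/r_j$, replace $m_j$ by $\min\{W,\,m_j+\lceil W\tau_j\rceil\}$, and select the corresponding new vectors $a_{j,l}$. With the updated counters, let
\[
\tilde\Psi(v):=\max\Big\{\sum_j\varphi_j^{m_j}(v),\ R\big(\Gamma+\ip\zeta v\big)\Big\}\le\Psi(v),\qquad
\bar v:=\arg\min_v\Big\{\tilde\Psi(v)+\frac\lambda2\norm{v-c/\lambda}^2\Big\}.
\]
The answer is $z:=c-\lambda\bar v$, and it satisfies $z\in\partial\tilde\Psi(\bar v)$. At the end of time $k$, select all the remaining vectors $a_{j,l}$.

We record that the counters remain low. Each of the at most $K$ calls raises $m_j/W$ by at most $\tau_j+1/(2K)$ if $j$ is large, and leaves it unchanged otherwise. With sums taken over the calls so far for which $j$ was large,
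\[
1-\frac{m_j}W\ge\max\Big\{0,\ \frac12-\sum\tau_j\Big\}\ge\frac12\Big(1-\sum\min\{1,2\tau_j\}\Big).
\]
For a given call, $2\tau_j=4\sqrt{H/\delta}\,s/r_j$. Its large indices, in increasing order, satisfy $r_j>2^{b+i}s$ for $i=0,1,\dots$. Hence the sum of $\min\{1,2\tau_j\}$ over the large indices of one call is at most $\beta$. Summing over $j$ and using~\eqref{eq:params}, we find that throughout time $k$
\begin{equation}
\label{eq:budget}
H\sum_{j=1}^M\Big(1-\frac{m_j}W\Big)\ge\frac H2(M-K\beta)\ge2\mu R^2 .
\end{equation}

\medskip
\noindent\emph{Step 5: the answers of Step 4 are valid.} Fix one call, and let $m_j$ be the counters after its update. The answer $z$ lies in the span of $\zeta$ and the $a_{j,l}$ with $l\le m_j$. Therefore $z$, $c$ and $\bar v$ are orthogonal to $\xi$ and to every $a_{j,l}$ with $l>m_j$. It follows that
\begin{equation}
\label{eq:trunc}
\varphi_j(\bar v)=\max\big\{\varphi_j^{m_j}(\bar v),\ H(1-m_j/W)\big\}\le\varphi_j^{m_j}(\bar v)+H\qquad\text{for all }j .
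\end{equation}

We first show that
\begin{equation}
\label{eq:large}
\varphi_j(\bar v)=\varphi_j^{m_j}(\bar v)\qquad\text{for every large }j .
\end{equation}
This is clear if $m_j=W$. Otherwise, exactly $t=\lceil W\tau_j\rceil\ge1$ vectors $a_{j,l}$ were selected for this call, namely those with $m_j-t<l\le m_j$, and they are orthogonal to $c$. Since $z$ is a convex combination of slopes of $\tilde\Psi$, we have $\ip{a_{j,l}}z=\pi_lH\sqrt W/r_j$ with $\pi_l\ge0$ and $\sum_l\pi_l\le1$. For a new index $l$, the bracket in~\eqref{eq:chain} at $\bar v=(c-z)/\lambda$ thus equals
\[
1-\frac{l-1}W-\frac{W\tau_j^2}2\pi_l .
\]
If all $t$ of these values were below $1-m_j/W$, then $W^2\tau_j^2\pi_l>2(m_j-l+1)$ for each new $l$. Summing would give $W^2\tau_j^2>t(t+1)$, contrary to the choice of $t$. Hence $\varphi_j^{m_j}(\bar v)\ge H(1-m_j/W)$, and~\eqref{eq:large} follows from~\eqref{eq:trunc}.

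Next we construct a point $v$ such that
\begin{equation}
\label{eq:witness}
\norm{v-\bar v}^2\le2s^2,\qquad z\in\partial\tilde\Psi(v),\qquad\Psi(v)\le\tilde\Psi(v)+bH .
\end{equation}

\emph{Case $s<r_1$.} No index is small, and we take $v=\bar v$. The third entry in~\eqref{eq:Psi} equals $2\mu R^2$. By~\eqref{eq:budget} and~\eqref{eq:trunc}, it does not exceed the first entry. By~\eqref{eq:trunc} and~\eqref{eq:large}, the first entry is at most $\sum_j\varphi_j^{m_j}(v)+bH$. This gives~\eqref{eq:witness}.

\emph{Case $s\ge r_1$.} Take
\[
v:=\bar v-2\mu R\,\xi-\sum_{j\text{ small}}\frac{r_j}{\sqrt W}\sum_{l>m_j}a_{j,l}.
\]
If $j_0\ge1$ is the largest small index, then $\norm{v-\bar v}^2\le r_1^2+\sum_{j\le j_0}r_j^2\le2r_{j_0}^2\le2s^2$. The function $\tilde\Psi$ is invariant under translation by $v-\bar v$, so $z\in\partial\tilde\Psi(v)$. The third entry in~\eqref{eq:Psi} vanishes at $v$, so it does not exceed the first. For small $j$, the brackets in~\eqref{eq:chain} with $l>m_j$ are nonpositive at $v$, and thus $\varphi_j(v)=\varphi_j^{m_j}(v)$. For the other $j$, both $\varphi_j$ and $\varphi_j^{m_j}$ take the same values at $v$ as at $\bar v$. Again~\eqref{eq:trunc} and~\eqref{eq:large} give~\eqref{eq:witness}.

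By~\eqref{eq:witness}, every $v'$ satisfies
\[
\Psi(v')\ge\tilde\Psi(v')\ge\tilde\Psi(v)+\ip z{v'-v}\ge\Psi(v)-bH+\ip z{v'-v}.
\]
Since $h_k(z)=\sup_{v'}\{\ip z{v'}-\Psi(v')\}$, this means that $h_k(z)+h_k^*(v)-\ip zv\le bH$. Apply Lemma~\ref{lem:dual}(a) with $w=v$. The proximal objective at $z$ exceeds its minimum by at most
\[
bH+\frac\lambda2\norm{v-\bar v}^2\le\frac\delta2+\lambda s^2=\delta .
\]
Thus every answer satisfies~\eqref{eq:oracle}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:regsc}}
\label{app:regsc}

We first derive a one-step inequality that holds for all $\mu\ge0$ and $\alpha\le1/L$. Let $\hat d_k:=\norm{\hat u_k-x_k^*}$, with $\hat d_0:=d_0$ and $\epsilon_0:=0$. By Lemma~\ref{lem:refine},
\begin{equation}
\label{eq:tk}
t_k:=\norm{u_{k-1}-x_k^*}\le\hat d_{k-1}+\theta\epsilon_{k-1}+\sigma_k .
\end{equation}
There is a constant $C_k$ such that, for all $x$,
\[
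\Phi_k(x)-\ip{e_k}x+C_k=h_k(x)+g_k(u_{k-1})+\ip{\nabla g_k(u_{k-1})}{x-u_{k-1}}+\frac{\norm{x-u_{k-1}}^2}{2\alpha}.
\]
By smoothness, the right-hand side is at least $f_k(x)$. By strong convexity, it is at most $f_k(x)+\frac{1-\alpha\mu}{2\alpha}\norm{x-u_{k-1}}^2$. Use the first bound at $x_k$ and the second at $x_k^*$. By [S2] and~\eqref{eq:key}, $\Phi_k(x_k)\le\Phi_k(x_k^*)+(1+G)\delta_k-\hat d_k^2/(2\alpha)$. Therefore
\begin{equation}
\label{eq:onestep}
f_k(x_k)-f_k(x_k^*)\le\frac{(1-\alpha\mu)t_k^2-\hat d_k^2}{2\alpha}+(1+G)\delta_k+\norm{e_k}\norm{x_k-x_k^*}.
\end{equation}

Now let $\mu>0$ and $\alpha=1/L$. By~\eqref{eq:tk} and Young's inequality,
\[
(1-1/\kappa)t_k^2\le\hat d_{k-1}^2+\kappa(\theta\epsilon_{k-1}+\sigma_k)^2\le\hat d_{k-1}^2+2\kappa\theta^2\epsilon_{k-1}^2+2\kappa\sigma_k^2 .
\]
Moreover,
\[
\norm{e_k}\norm{x_k-x_k^*}\le\frac{\norm{e_k}^2}\mu+\frac\mu4\norm{x_k-x_k^*}^2\le\frac{\norm{e_k}^2}\mu+\frac12\big(f_k(x_k)-f_k(x_k^*)\big).
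\]
Insert both bounds in~\eqref{eq:onestep} and sum. Since $L\epsilon_i^2=2\delta_i$,
\[
\frac12\Reg_k\le\frac L2d_0^2+\kappa L\bar\Sigma_k+\frac{\bar E_k}\mu+(1+G+2\kappa\theta^2)\sum_{i=1}^k\delta_i .
\]
By~\eqref{eq:tuned}, $1+G+2\kappa\theta^2\le10A_K(\kappa)$, and~\eqref{eq:regsc} follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:regc}}
\label{app:regc}

\emph{(i)} Lemma~\ref{lem:refine} concerns a single step, so it applies at time $k$ with $\theta_k=q_k^{-(K-1)/2}\le1$ and $G_k\le2(K-1)q_k$. Accordingly,~\eqref{eq:tk} holds with $\theta_{k-1}$, and~\eqref{eq:onestep} holds with $G_k$. Taking $x=\prox_{\alpha h_k}(y_k)\in\dom h_k$ in~\eqref{eq:key} shows that $\hat d_k\le D+\sqrt{G_k}\,\epsilon_k$. Hence, for $k\ge1$,
\begin{align*}
t_{k+1}^2&\le\hat d_k^2+2\big(D+\sqrt{G_k}\,\epsilon_k\big)(\theta_k\epsilon_k+\sigma_{k+1})+(\theta_k\epsilon_k+\sigma_{k+1})^2\\
&\le\hat d_k^2+2D(\theta_k\epsilon_k+\sigma_{k+1})+(G_k+4)\epsilon_k^2+4\sigma_{k+1}^2 .
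\end{align*}
Also $t_1^2\le2d_0^2+2\sigma_1^2$ and $\norm{x_k-x_k^*}\le D$. Summing~\eqref{eq:onestep} gives
\[
2\alpha\Reg_k\le2d_0^2+2D\Sigma_k+4\bar\Sigma_k+2\alpha DE_k+\sum_{i=1}^k\big(2D\theta_i\epsilon_i+(2G_i+5)\epsilon_i^2\big).
\]
The choice of $q_i$ ensures that $D\le q_i^{(K+1)/2}\epsilon_i$, so $D\theta_i\epsilon_i\le q_i\epsilon_i^2$. The $i$th summand is therefore at most $(4K+3)q_i\epsilon_i^2\le7Kq_i\epsilon_i^2$. This proves~\eqref{eq:regc}.

\medskip
\noindent\emph{(ii)} Inequalities~\eqref{eq:ystep} and~\eqref{eq:decision} hold with $\rho=1$, and they give $\norm{x_k-x_k^*}\le t_k+\alpha\norm{e_k}+\epsilon_k$. Then~\eqref{eq:onestep} implies
\[
2\alpha\big(f_k(x_k)-f_k(x_k^*)\big)+\hat d_k^2\le\big(t_k+2\alpha\norm{e_k}\big)^2+(2+G)\epsilon_k^2 .
\]
Let $V_k:=(2\alpha\Reg_k+\hat d_k^2)^{1/2}$, so that $V_0=d_0$ and $\hat d_k\le V_k$. By~\eqref{eq:tk},
\[
V_k^2\le\big(V_{k-1}+\theta\epsilon_{k-1}+\sigma_k+2\alpha\norm{e_k}\big)^2+(2+G)\epsilon_k^2 .
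\]
Lemma~\ref{lem:scalar} with $\rho=1$ yields
\[
V_T\le d_0+\Sigma_T+2\alpha E_T+\theta P_T+\sqrt{(2+G)\bar P_T}.
\]
Apply~\eqref{eq:tuned} with $T$ in place of $\kappa$. It gives $\theta P_T\le(\theta^2T\bar P_T)^{1/2}\le(A_K(T)\bar P_T)^{1/2}$ and $2+G\le9A_K(T)$. This proves~\eqref{eq:regu}.

\medskip
\noindent\emph{(iii)} Define $\kappa$ by $\kappa^{(K+1)/K}=LD^2/(2^{22}K^2\delta)$. For small $\delta$ we have $\ln\kappa\ge K$, so $A_K(\kappa)=K\kappa^{1/K}$. Apply Theorem~\ref{thm:lower} with strong convexity constant $L/\kappa$. The resulting costs are in particular convex, $\Sigma_T=E_T=0$, and $d_0=R\le D$. The domains have diameter at most $2^{11}(K^2\kappa^{1+1/K}\delta/L)^{1/2}=D$. By~\eqref{eq:lower}, each step contributes to the regret at least
\[
2^{-21}K\kappa^{1/K}\delta=2^{-21}K\Big(\frac{LD^2}{2^{22}K^2}\Big)^{\frac1{K+1}}\delta^{\frac K{K+1}} .
\]
The claim follows because $2^{22}K^2\le2^{11(K+1)}$. \hfill$\square$

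\end{document}
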